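\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Hf}{\mathcal{H}f}
\newcommand{\xbar}{\bar{x}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of the Complexity Bounds\\ for a Stochastic Newton-type Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We give a short, self-contained proof of Pinta's expectation and probability
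  bounds for a Newton-type method whose Hessian oracle fails with probability at
  most $\delta$. Both probability bounds are special values of one geometric
  tail estimate, obtained from Markov's inequality at a fixed time. The proof
  needs no optional stopping, no Chernoff bound for stopping times and no
  independence. Read literally, the original statement is false. We prove it for
  the acceptance test and under the hypotheses that its original proof uses, and
  we show by examples why the corrections are needed. Each of the three bounds
  is obtained for every $\delta<1$ for which it is true.
\end{abstract}

\noindent\textbf{\textit{Keywords:}} Newton's Method, Stochastic Optimization,
Newton Differentiability, Iteration Complexity

\section{Introduction}
Second order information is often available only through sampling or sketching,
and a single sample can be arbitrarily wrong. A method that tests each step
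against the objective can discard the harmful samples. Its running time should
then depend only on how often the sample is good.

Pinta~\cite[Theorem 3.2]{Pin} makes this precise for the problem
\begin{equation*}
  \min_{x\in U\subseteq\bbR^n} f(x),
\end{equation*}
where an oracle returns an element of a Newton differential with probability at
least $1-\delta$. The theorem bounds the expected number of iterations, the tail
of that number, and the residual after a prescribed number of iterations. Its
proof, the only one we know, starts from the ratio of actual to predicted
decrease. It then uses a hitting time result, a Wald-type inequality, Doob's
optional stopping theorem, a Chernoff bound for stopping times and the ordinary
Chernoff bound.

General frameworks for methods with occasionally accurate models can be found
in~\cite{GRVZ,CS,CFS,SX}. Their step parameter moves both up and down. They
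therefore also sort the iterations by the size of that parameter, and they need
the probability of an accurate model to exceed a threshold.

Our proof rests on one observation. For any rate $r\in(\delta,1)$, the
probability that the method needs $t$ or more iterations is at most $r^t$, as
soon as $t$ exceeds a constant multiple of the deterministic complexity bound.
Pinta's two probability bounds follow by substituting two values of $t$.

The individual tools are not new. The count of true iterations
follows~\cite{Pin,CS}, and the expectation step is Wald's argument, as
in~\cite[Lemma 2.1]{CS}. Taking an exponential moment at a fixed time is
Chernoff's method. It is used in this context in~\cite{GRVZ,CFS}, as is the
passage from hitting times to residuals. What we add is the reduction of the
theorem to the single estimate above, the exact range of $\delta$, and the
counterexamples to the printed statement.

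The remainder of this section contains all the probability we need.
Section~\ref{sec:reg} contains all the analysis, and Section~\ref{sec:main}
states and proves the theorem. Section~\ref{sec:app}, on which the proof does not
depend, gives a logarithmic bound and the counterexamples.

\subsection{Stochastics}
Throughout, $\bbN=\{0,1,\dots\}$, $\delta\in[0,1)$ and $p=1-\delta$. Let
$\{\cF_k\}_{k\in\bbN}$ be a filtration, and let $T^k\in\{0,1\}$ be
$\cF_{k+1}$-measurable random variables with
\begin{equation}\label{eq:oracle}
  \bbP(T^k=1\mid\cF_k)\ge p\qquad\text{for all }k\in\bbN.
\end{equation}
We write $S^N=\sum_{k<N}T^k$ for $N\in\bbN\cup\{\infty\}$.

\begin{proposition}[Trials with a Budget]\label{prop:budget}
  Let $K$ take values in $\bbN\cup\{\infty\}$, with $\{K>k\}\in\cF_k$ for all
  $k$. Suppose that $S^K\le m$ almost surely, for a constant $m$. Then, for all
  real $b\ge1$ and $t\ge0$,
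  \begin{equation*}
    \bbE(K)\le\frac mp
    \qquad\text{and}\qquad
    \bbP(K\ge t)\le b^m\Big(\delta+\frac pb\Big)^t.
  \end{equation*}
\end{proposition}
\begin{proof}
  By~\eqref{eq:oracle},
  \begin{equation*}
    p\,\bbE(K)=\sum_{k\ge0}p\,\bbP(K>k)\le\sum_{k\ge0}\bbP(K>k,\ T^k=1)
    =\bbE(S^K)\le m.
  \end{equation*}
  Also by~\eqref{eq:oracle}, $\bbE(b^{-T^k}\mid\cF_k)\le\delta+p/b\le1$. Put
  $N=\lceil t\rceil$. Since $K\ge t$ implies $S^N\le m$, Markov's inequality and
  $N$ successive conditionings give
  \begin{equation*}
    \bbP(K\ge t)\le\bbE\big(b^{m-S^N}\big)\le b^m(\delta+p/b)^N
    \le b^m(\delta+p/b)^t.\qedhere
  \end{equation*}
\end{proof}

\section{Regularity}\label{sec:reg}
Let $g(x)$ be the element of least norm in the Clarke subdifferential
$\partial f(x)$. In~\cite{Pin} it is called the single-valued adaptation and
written $\partial_1f(x)$. The first inequality in~\eqref{eq:newton} below is the
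weak uniform Newton differentiability of $g$.

\begin{assumption}[Regularity Assumption]\label{ass:reg}
  The set $U$ is convex, $f$ is Lipschitz on an open set containing $U$, and
  $g(\xbar)=0$ at a point $\xbar\in U$. There are nonempty sets $\Hf(x)$ of
  symmetric positive definite matrices and constants $c,\omega,\Omega$ with
  $c\Omega<1$ such that, for all $x,x+s\in U$ and $H\in\Hf(x)$,
  \begin{gather}
    \|g(x+s)-g(x)-Hs\|\le c\|s\|,\qquad \|H\|\le\omega,\qquad
    \|H^{-1}\|\le\Omega,\label{eq:newton}\\
    f(x+s)-f(x)=\int_0^1\langle g(x+ts),s\rangle\,\mathrm{d}t.\label{eq:ftc}
  \end{gather}
  We set $\mu=\frac12(\Omega^{-1}-c)>0$.
\end{assumption}

\begin{remark}
  This is~\cite[Assumption 2.3]{Pin}, together with the integration along
  segments of $U$ that is used without comment in~\cite[(5)]{Pin}.
  Identity~\eqref{eq:ftc} holds for convex functions, for $C^1$ functions and,
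  more generally, for the path differentiable functions of~\cite{BP}. Without it
  the theorem fails (Example~\ref{ex:ftc}).
\end{remark}

\begin{lemma}[Newton Step]\label{lem:step}
  Under Assumption~\ref{ass:reg}, $\xbar$ is the unique minimizer of $f$ on $U$.
  If $x\in U$, $H\in\Hf(x)$, $s=-H^{-1}g(x)$ and $x+s\in U$, then
  \begin{equation*}
    f(x)-f(x+s)\ge\mu\|s\|^2
    \qquad\text{and}\qquad
    \|s\|\ge\|g(x)\|/\omega.
  \end{equation*}
\end{lemma}
\begin{proof}
  For any $x,x+s\in U$ and $H\in\Hf(x)$, the vector $g(x+ts)$ is within
  $ct\|s\|$ of $g(x)+tHs$. Hence~\eqref{eq:ftc} gives
  \begin{equation}\label{eq:model}
    \big|f(x+s)-f(x)-\langle g(x),s\rangle-\tfrac12\langle Hs,s\rangle\big|
    \le\tfrac c2\|s\|^2.
  \end{equation}
  Note that $\langle Hs,s\rangle\ge\|s\|^2/\Omega$. For $x=\xbar$ we obtain
  $f(\xbar+s)-f(\xbar)\ge\mu\|s\|^2$. For $g(x)=-Hs$ we obtain
  $f(x)-f(x+s)\ge\frac12\langle Hs,s\rangle-\frac c2\|s\|^2\ge\mu\|s\|^2$, and
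  $\|g(x)\|=\|Hs\|\le\omega\|s\|$.
\end{proof}

\section{Stochastic Framework}\label{sec:main}
The method is Algorithm~\ref{alg}. We let it run indefinitely. The version
in~\cite{Pin}, which stops at tolerance $\eps$, then performs
\begin{equation*}
  K_\eps=\inf\{k\in\bbN : \|g(x^k)\|<\eps\}
\end{equation*}
iterations.

\begin{algorithm}[ht]
  \caption{Stochastic Newton-type Method}\label{alg}
  \KwData{$x^0\in U$, $c_0>0$, $\alpha\in(0,1)$}
  \For{$k=0,1,2,\dots$}{
    sample an invertible matrix $B^k$\;
    $s^k\gets-B^kg(x^k)$,\quad $y^k\gets x^k+s^k$\;
    \eIf{$y^k\in U$, $f(x^k)-f(y^k)\ge c_k\|s^k\|^2$ {\bf and}
      $\|s^k\|\ge c_k\|g(x^k)\|$}{
      $x^{k+1}\gets y^k$,\quad $c_{k+1}\gets c_k$\;
    }{
      $x^{k+1}\gets x^k$,\quad $c_{k+1}\gets\alpha c_k$\;
    }
  }
\end{algorithm}

Iteration $k$ is \emph{successful} if it passes the test, and \emph{true} if
$(B^k)^{-1}\in\Hf(x^k)$. Let $T^k$ be the indicator that it is true, and let
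$\cF_k$ be the history before $B^k$ is drawn. In~\cite{Pin}, $(B^k)^{-1}$ is a
fresh sample of $\mathbb{H}(x^k)$, where $\bbP(\mathbb{H}(x)\in\Hf(x))\ge1-\delta$
for every $x\in U$. This implies~\eqref{eq:oracle}, which is all we use.

For $\gamma\in(0,1)$, put
\begin{equation*}
  C_\gamma=\frac{2+\gamma(1-\gamma^2)}{1-\gamma}\ge2,
  \qquad
  \delta_*=\min_{0<\gamma<1}e^{-\gamma^2/C_\gamma}\approx0.939.
\end{equation*}
The minimum is attained, since $\gamma^2/C_\gamma$ is positive and tends to $0$
at both ends of the interval.

\begin{theorem}\label{thm:main}
  Let Assumption~\ref{ass:reg} and~\eqref{eq:oracle} hold. Suppose that, almost
  surely, $y^k\in U$ at every true iteration. Let $x^0\ne\xbar$ and
  $\Delta=f(x^0)-f(\xbar)$. There are $\rho,\tau>0$, depending only on
  $c,\omega,\Omega,c_0,\alpha,\delta$, such that the following holds with
  \begin{equation*}
    L=\frac{\log(\rho/c_0)}{\log\alpha},
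    \qquad
    M(\eps)=\frac{\Delta}{\rho(\tau\eps)^2}+L.
  \end{equation*}
  \begin{enumerate}
  \item For every $\eps>0$,
    \begin{equation}\label{eq:mean}
      \bbE(K_\eps)\le\frac{M(\eps)}{1-\delta}.
    \end{equation}
    If $\delta<\delta_*$, then also, for every $\gamma\in(0,1)$,
    \begin{equation}\label{eq:tail}
      \bbP\left(K_\eps\ge C_\gamma\frac{M(\eps)}{1-\delta}\right)
      \le e^{-\gamma^2M(\eps)/(1-\delta)}.
    \end{equation}
  \item For every $\gamma\in(0,1)$ and $N\in\bbN$ with $(1-\gamma)N>L$,
    \begin{equation}\label{eq:residual}
      \bbP\left(\min_{k\le N}\|g(x^k)\|\ge
        \sqrt{\frac{\Delta}{\rho\tau^2((1-\gamma)N-L)}}\right)
      \le e^{-N(1-\delta)\gamma^2/2}.
    \end{equation}
  \end{enumerate}
\end{theorem}
\begin{proof}
  Let $\ell\in\bbN$ be minimal with $\alpha^\ell c_0\le\min\{\mu,1/\omega\}$. By
  Lemma~\ref{lem:step}, once $\ell$ iterations have been unsuccessful, every
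  true iteration is successful. So at most $\ell$ true iterations are
  unsuccessful. By the same lemma, each true and successful iteration $k<K_\eps$
  lowers $f$ by at least $\mu\eps^2/\omega^2$. The values $f(x^k)$ never increase
  and are at least $f(\xbar)$. Therefore, almost surely,
  \begin{equation}\label{eq:count}
    S^{K_\eps}\le m(\eps):=\frac{\omega^2\Delta}{\mu\eps^2}+\ell.
  \end{equation}

  As $a\to\infty$, the number $r=a^{1/a}(\delta+p/a)$ tends to
  $\delta=1-p<e^{-p/2}$. Fix $a\ge1$ such that $r\le e^{-p/2}$ and, if
  $\delta<\delta_*$, also $r\le\delta_*$. Set
  \begin{equation}\label{eq:constants}
    \rho=c_0\alpha^{a\ell},\qquad \tau^2=\frac{\mu}{a\rho\omega^2},
    \qquad\text{so that}\qquad M(\eps)=a\,m(\eps).
  \end{equation}
  Proposition~\ref{prop:budget} with $b=a$ gives~\eqref{eq:mean}. It also gives,
  for every $\eps>0$,
  \begin{equation}\label{eq:key}
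    \bbP(K_\eps\ge t)\le a^{t/a}(\delta+p/a)^t=r^t
    \qquad\text{whenever }t\ge M(\eps).
  \end{equation}
  \begin{enumerate}
  \item For~\eqref{eq:tail}, take $t=C_\gamma M(\eps)/p$ in~\eqref{eq:key} and
    use $r\le\delta_*\le e^{-\gamma^2/C_\gamma}$.
  \item Let $\eta$ be the square root in~\eqref{eq:residual}. The event there is
    $\{K_\eta>N\}$, and $M(\eta)=(1-\gamma)N\le N$. By~\eqref{eq:key}, its
    probability is at most $r^N\le e^{-Np/2}\le e^{-Np\gamma^2/2}$.\qedhere
  \end{enumerate}
\end{proof}

\begin{remark}[Comparison with the Printed Statement]
  Apart from Assumption~\ref{ass:reg}, discussed above, our formulation differs
  from~\cite[Theorem 3.2]{Pin} in four places.
  \begin{enumerate}
  \item[(a)] The printed test is $f(x^k)-f(y^k)\ge c\|s^k\|$ and
    $\|g(x^k)\|\le c^k\|s^k\|$, and it may reject every step
    (Example~\ref{ex:test}). Our test consists of the inequalities that the
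    original proof works with,~\cite[(15), (16)]{Pin}, with $c_k$ in place of
    $\rho$ and $\tau$.
  \item[(b)] The printed hypothesis is $x^k\in U$ almost surely, under which our
    check $y^k\in U$ does not change the run. The original proof
    applies~\cite[Lemma 2.4]{Pin} at the true trial points, so it needs these to
    lie in $U$ too (see Example~\ref{ex:domain}). This is automatic when $U$ is a
    ball centered at $\xbar$, because~\eqref{eq:newton} with $s=\xbar-x^k$ gives
    $\|y^k-\xbar\|\le c\Omega\|x^k-\xbar\|$.
  \item[(c)] No restriction on $\delta$ is printed with~\eqref{eq:tail}, but its
    proof invokes~\cite[Proposition 1.5]{Pin}, which assumes $\delta\le1/2$. Our
    range $\delta<\delta_*$ is larger, and it is exact (Example~\ref{ex:delta}).
  \item[(d)] Inequality~\eqref{eq:residual} is printed with the random variable
    $K$ in place of $N$, even on the right-hand side. We read it as a fixed
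    number of iterations, as does the discussion after the proof in~\cite{Pin}.
    The conditions $c_0>0$, $x^0\ne\xbar$ and $(1-\gamma)N>L$ only ensure that
    $L$ is defined and the square root is positive.
  \end{enumerate}
\end{remark}

\begin{remark}[Explicit Constants]
  The theorem asks only for the existence of $\rho$ and $\tau$, but a large $a$
  is not essential. The choice $a=1$ in~\eqref{eq:constants} gives
  $\rho\tau^2=\mu/\omega^2$ and $L=\ell$, the constants of the deterministic
  method. It yields~\eqref{eq:mean} for every $\delta$. For the probability
  bounds, take $b=1/(1-\gamma)$ in Proposition~\ref{prop:budget}:
  \begin{equation*}
    \bbP(K_\eps\ge t)\le\exp\big(-m(\eps)\log(1-\gamma)-\gamma pt\big).
  \end{equation*}
  Since $-\log(1-\gamma)\le\gamma/(1-\gamma)$ and $\gamma(1-\gamma)\le1/4$, the
  exponent at $t=C_\gamma m(\eps)/p$ is at most
  \begin{equation*}
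    -m(\eps)\Big(\frac{\gamma}{1-\gamma}+\gamma^2\Big)\le-5\gamma^2m(\eps).
  \end{equation*}
  So~\eqref{eq:tail} holds with $a=1$ whenever $\delta\le4/5$. For
  part~2, take $a=1/p$, so that $m(\eta)=p(1-\gamma)N$. The exponent at
  $\eps=\eta$ and $t=N$ is
  \begin{equation*}
    -pN\big(\gamma+(1-\gamma)\log(1-\gamma)\big)
    =-pN\sum_{j\ge2}\frac{\gamma^j}{j(j-1)}\le-\frac{pN\gamma^2}{2}.
  \end{equation*}
  So~\eqref{eq:residual} holds with $a=1/p$ for every $\delta$. Here some
  dependence on $\delta$ is unavoidable (Example~\ref{ex:delta}).
\end{remark}

\section{Applications}\label{sec:app}
We first apply Proposition~\ref{prop:budget} with a sharper count of true
iterations. We then run the method on one-dimensional problems that mark the
limits of Theorem~\ref{thm:main}.

\subsection{Linear Convergence}
Inequality~\eqref{eq:model} makes $f$ strongly convex. Polyak's classical
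argument~\cite{Pol} therefore improves $\eps^{-2}$ to $\log(1/\eps)$ with no
further hypothesis. We write $\log^+=\max\{\log,0\}$.

\begin{corollary}[Logarithmic Complexity]
  In the setting of Theorem~\ref{thm:main}, the conclusions of
  Proposition~\ref{prop:budget} hold for $K=K_\eps$ with
  \begin{equation*}
    m=\ell+1+\frac{\omega^2}{4\mu^2}\log^+\frac{\omega^2\Delta}{\mu\eps^2}.
  \end{equation*}
\end{corollary}
\begin{proof}
  Taking $s=\xbar-x$ in~\eqref{eq:model} gives
  \begin{equation*}
    f(x)-f(\xbar)\le\|g(x)\|\|s\|-\mu\|s\|^2\le\frac{\|g(x)\|^2}{4\mu}.
  \end{equation*}
  Put $q=4\mu^2/\omega^2$. By Lemma~\ref{lem:step}, a true and successful
  iteration multiplies $f(x^k)-f(\xbar)$ by at most $1-q\le e^{-q}$. If the
  $j$th such iteration has index $k<K_\eps$, then
  \begin{equation*}
    \mu\eps^2/\omega^2\le f(x^k)-f(\xbar)\le e^{-q(j-1)}\Delta.
  \end{equation*}
  Hence $j\le m-\ell$, and $S^{K_\eps}\le m$ follows as in~\eqref{eq:count}.
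\end{proof}

\subsection{Counterexamples}
In every example $n=1$, $g(x)=x$, $\xbar=0$, $x^0=1$ and $c_0=\alpha=\eps=1/2$.
We take $\Hf\equiv\{h\}$ with $h=2$ or $h=2/3$. Then~\eqref{eq:newton} holds with
$c=|1-h|$, $\omega=h$ and $\Omega=1/h$, and in both cases $c\Omega=1/2$. Unless
stated otherwise, $U=(-3,3)$, $f(x)=x^2/2$ and the oracle always returns $h$.

\begin{example}[The Printed Test]\label{ex:test}
  Let $h=2$, so that $c=1$. At the point $1$ the step has length $1/2$, and the
  second printed condition reads $1\le c^k/2$. It fails whether $c^k$ denotes
  $c_k$ or a power of $c$. Every step is rejected, and $K_\eps=\infty$.
\end{example}

\begin{example}[The Integral Identity]\label{ex:ftc}
  Let $E\subset\bbR$ be a measurable set such that both $E$ and its complement
  meet every open interval in positive measure~\cite{Rud}. Such sets are a
  standard source of pathological subdifferentials, an idea that goes back to
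  Rockafellar (see~\cite{DD}). For $\beta>0$, let
  \begin{equation*}
    f(x)=\tfrac12x^2+\beta\,|E\cap[x,0]|,
  \end{equation*}
  where $|\cdot|$ is Lebesgue measure and $[x,0]$ is empty for $x>0$. For almost
  every $x<0$ we have $f'(x)=x-\beta\mathbf{1}_E(x)$. Hence
  $\partial f(x)=[x-\beta,x]$ for $x\le0$, and $\partial f(x)=\{x\}$ for $x>0$.
  Thus $g(x)=x$, the origin is the only critical point and the strict minimizer,
  and~\cite[Assumption 2.3]{Pin} holds. With $h=2/3$ the trial point is $-1/2$.
  For large $\beta$ we have $f(-1/2)>f(1)$, so every step is rejected and
  $K_\eps=\infty$.
\end{example}

\begin{example}[The Trial Points]\label{ex:domain}
  Let $h=2/3$ and $U=(-1/4,3)$. Extend $f$ from $U$ to a Lipschitz function with
  $f(-1/2)=1$. The trial point $-1/2$ is always rejected. All iterates lie in
  $U$, and yet $K_\eps=\infty$.
\end{example}

\begin{example}[The Failure Probability]\label{ex:delta}
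  Let $h=2$. Let the oracle return $2$ with probability $p$ and $-1$ with
  probability $\delta>0$, independently at each call. A true iteration halves
  $x^k$. A false one proposes $2x^k$ and is rejected. So $x^k=2^{-S^k}$, and
  \begin{equation*}
    \bbP(K_\eps\ge t)\ge\delta^{\lceil t\rceil-1}>\delta^t
    \qquad\text{for all }t>0.
  \end{equation*}
  Suppose that $\delta\ge\delta_*$. Let $\rho,\tau$ be any constants
  satisfying~\eqref{eq:mean}, which forces $M(\eps)>0$. Choose $\gamma$ attaining
  $\delta_*$ and put $t=C_\gamma M(\eps)/p$. Then
  $\bbP(K_\eps\ge t)>\delta_*^t=e^{-\gamma^2M(\eps)/p}$, so~\eqref{eq:tail}
  fails.

  Next, suppose that $\rho$ and $\tau$ do not depend on $\delta$. Take
  $\gamma=1/2$, and fix $N$ so large that the square root in~\eqref{eq:residual}
  is at most $1/2$. The probability in~\eqref{eq:residual} is then at least
  $\bbP(S^N\le1)\ge1-N^2p^2/2$. For small $p$ this exceeds the claimed bound
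  $e^{-Np/8}$.
\end{example}

\section{Conclusions}
The objective and the parameter $c_k$ never increase. Every run therefore
contains a bounded number of true iterations before it reaches a given tolerance,
whatever the other samples do. Because this bound is deterministic, the tail of
the running time can be estimated at a fixed time, and one such estimate gives
both probability bounds. The argument relies on exact values of $f$. With noisy
values the count~\eqref{eq:count} is lost, and tools such as those of~\cite{SX}
become relevant.

\end{document}
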